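# A Dichotomy for the Integrality Gap of Directed Steiner Tree with Short Steiner Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

An instance of Directed Steiner Tree (**DST**) consists of a digraph on $n$ nodes with edge costs, a root, and $k$ terminals that must be connected from the root at minimum cost. The remaining nodes induce the *Steiner graph*. The cut relaxation has integrality gap $O(\log k)$ if the Steiner graph has no directed path with two edges [Friggstad and Sun, 2024]. Once such paths are allowed, the gap can be $\Omega(\sqrt k)$ [Zosin and Khuller, 2002].

We determine which Steiner graphs cause this jump. Fix a bound $\ell$ on the length of directed paths in the Steiner graph, and any class of digraphs whose subgraphs may serve as Steiner graphs. The root and terminals may be attached arbitrarily. We prove that the worst gap is then either $O(\log k)$ or $\Omega(\sqrt k)$, and we give an explicit parameter that decides which. For fixed $\ell$, this parameter is polynomially related to the best constant $C$ for which a given Steiner graph guarantees a gap of at most $C\log k$.

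For classes that restrict only the underlying undirected graph, the gap is $O(\log k)$ for every fixed $\ell$ exactly when the class has bounded expansion. It is $n^{o(1)}$ for every fixed $\ell$ exactly when the class is nowhere dense.

**Keywords and phrases** Steiner Tree, Integrality Gap, Linear Programming, Bounded Expansion

## 1 Introduction

The input to **DST** is a digraph $G=(V,E)$ with $n$ nodes, costs $c\ge 0$ on its edges, a root $r$, and a set $X\subseteq V-\{r\}$ of $k$ terminals. We seek a cheapest edge set containing a path from $r$ to each terminal. The nodes of $S=V-(X\cup\{r\})$ are **Steiner nodes**, and $G[S]$ is the **Steiner graph**. The **depth** of a digraph is the largest number of edges on a simple directed path in it.

For each fixed $\epsilon>0$, there is a polynomial-time $O(k^\epsilon)$-approximation [4]. Recent work rules out polylogarithmic ratios in polynomial time under complexity assumptions [2, 12]. This makes it important to know which restrictions on an instance allow the standard methods to succeed.

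### 1.1 Linear Programming Relaxations and Previous Work

We study the following relaxation, where $\delta^{in}(U)$ is the set of edges entering $U$.

$$\begin{array}{lll}\textbf{minimize}: & c(x):=\sum_{e\in E}c_ex_e\\ \textbf{subject to}: & x(\delta^{in}(U))\ge 1 & \forall\, U\subseteq V-\{r\},\ U\cap X\ne\emptyset\\ & x(\delta^{in}(v))\le 1&\forall\, v\in V\\ & x\ge 0\end{array}\qquad(\textbf{DST-LP})$$

Our upper bounds do not use the indegree constraints, and our lower bounds respect them. Zosin and Khuller [21] found instances with gap $\Omega(\sqrt k)$, and Li and Laekhanukit [16] found instances with gap $\Omega(n^{0.0418})$. In both families the Steiner graph has depth 2.

**Special Cases**

Depth 0 is the quasi-bipartite case. Here Friggstad, Könemann and Shadravan [8] bounded the gap by $O(\log k)$, and Chan et al. [3] extended their bound to higher connectivity. The work closest to ours is that of Friggstad and Sun [10], who proved an $O(\log k)$ bound at depth 1. They observed that the examples above prevent an extension to all instances of depth 2.

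For every fixed depth, Hibi and Fujito [13] give a logarithmic approximation, but it is not relative to (**DST-LP**). Laekhanukit [15] obtains a polylogarithmic rounding by placing a condition on the fractional solution.

**Layered Graphs**

For layered instances with $\ell$ layers, $O(\ell)$ rounds of the Lasserre or Sherali–Adams hierarchy reduce the gap to $O(\ell\log k)$ [19, 7]. A path-based relaxation achieves the same bound [18]. These results strengthen the relaxation, whereas we ask when strengthening is needed.

**Sparse Graphs**

The gap is $O(1)$ on quasi-bipartite graphs excluding a fixed minor [9], and $O(\log^2k)$ on planar graphs [5]. Both results restrict the whole graph. We leave the edges at the root and terminals unrestricted, so even an edgeless Steiner graph captures Set Cover and its $\Omega(\log k)$ gap.

### 1.2 Our Results

For a digraph $H$ and integers $\ell\ge1$ and $k\ge2$, consider all instances with at most $k$ terminals whose Steiner graph has depth at most $\ell$ and is a subgraph of $H$. Let $\Gamma_\ell(H,k)$ be the supremum of their integrality gaps. We ask what feature of $H$ governs this quantity.

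A **leg** is a directed path in $H$ with at least $2$ and at most $\ell$ edges. Suppose each node $a$ is given a list $K(a)\subseteq V(H)-\{a\}$, and each edge $e$ is given a list $L(e)\subseteq V(H)$. The lists **cover** a leg with first node $a$ and last edge $e$ if

$$\text{the leg contains a node of }K(a),\qquad\text{or}\qquad a\in L(e).$$

The **list number** $\lambda_\ell(H)$ is the least $d$ such that lists of size at most $d$ can cover all legs.

▶ **Theorem 1.** *Fix $\ell\ge1$ and a class $\mathcal C$ of digraphs. If $\lambda_\ell$ is bounded on $\mathcal C$, then $\sup_{H\in\mathcal C}\Gamma_\ell(H,k)=O(\log k)$. Otherwise, $\sup_{H\in\mathcal C}\Gamma_\ell(H,k)\ge(\lfloor\sqrt k\rfloor-1)/16$ for every $k\ge4$.*

A digraph of depth 1 has no legs, so the theorem of [10] is the case of list number zero. The parameter is not a measure of density. For example, direct all edges from a set $A$ to a set $B$, both of size $m$, and let $\ell\ge2$.

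- This digraph has list number $0$.
- If all nodes of $B$ get one common out-neighbour, the list number is $1$.
- If instead each node of $B$ gets its own out-neighbour, the list number is at least $m/2$, by Lemma 5 below.

We also obtain bounds for individual digraphs.

▶ **Theorem 2.** *Let $\lambda=\lambda_\ell(H)$.*

*(a) $\Gamma_\ell(H,k)=O\big(\ell\,(\lambda+\ell+1)^{3\ell}\log k\big)$ for all $k\ge2$.*

*(b) If $\lambda\ge2$, then $\Gamma_\ell(H,\lambda)\ge c_\ell\,\lambda^{1/(25(\ell+4))}$, where $c_\ell>0$ depends only on $\ell$.*

Thus, for fixed $\ell$, the quantity $\sup_k\Gamma_\ell(H,k)/\log k$ is polynomially related to $\lambda$. The exponents in (a) and (b) are far apart. However, the next result, proved in Appendix A, shows that the exponent in (a) must grow linearly with $\ell$.

▶ **Proposition 3.** *For all integers $h\ge1$ and $m\ge2$, there is an instance with $m^{h(h+1)}$ terminals and gap at least $m^h/(2h+1)$ whose Steiner graph has depth $\ell=3h-1$ and list number $\lambda_\ell\le h(m+2)$.*

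If only the underlying undirected graph is restricted, the thresholds are two standard notions of sparsity, recalled in Section 5.

▶ **Corollary 4.** *Let $\mathcal G$ be a class of undirected graphs. Consider the instances whose Steiner graph has depth at most $\ell$ and, ignoring directions, is a subgraph of a member of $\mathcal G$.*

*(a) If $\mathcal G$ has bounded expansion, their gap is $O(\log k)$ for every fixed $\ell$. Otherwise, it is $\Omega(\sqrt k)$ for some $\ell$.*

*(b) If $\mathcal G$ is nowhere dense, their gap is $n^{o(1)}$ for every fixed $\ell$. Otherwise, for some $\ell$ and $\epsilon>0$, there are arbitrarily large such instances with gap at least $n^\epsilon$.*

As with [10], these results concern the integrality gap and do not improve the approximation ratio of [13]. All our upper bounds need the restriction on depth.

The proof rests on an alternative: either short lists exist, or there is a well-spread distribution on legs. From short lists we select *hubs* on each flow path, in the spirit of 2-hop labels [6] and weak colouring numbers [14]. We then round on a tree of hub sequences using the method of Garg, Konjevod and Ravi [11]. This is done in phases, as in [3, 10]. From a spread distribution we use random colouring, as in colour-coding [1], to transfer the examples of [21, 16] to $H$. The digraph $H$ need not contain those examples as subgraphs.

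## 2 Preliminaries

Paths are simple and directed unless stated otherwise. Digraphs have no loops or parallel edges, except for the auxiliary graph $G^*$ in Section 3. We write $X^+=X\cup\{r\}$ and use $\mathrm{dist}$ for distance in $G$ under the costs $c$.

### 2.1 Lists and Spread Distributions

Let $w$ be a probability distribution on the legs of $H$. Write $w(a)$ for the weight of the legs with first node $a$, and $w(e)$ for the weight of those with last edge $e$. We call $w$ **$d$-spread** if the following hold.

- **(S1)** For all nodes $a\ne v$, the legs that start at $a$ and contain $v$ have weight at most $w(a)/d$.
- **(S2)** For all nodes $a$ and edges $e$, the legs that start at $a$ and end with $e$ have weight at most $w(e)/d$.

▶ **Lemma 5.** *Let $d>0$. If $H$ has a $d$-spread distribution, then $\lambda_\ell(H)\ge d/2$. If it has none, then $\lambda_\ell(H)\le\ell d$.*

**Proof.** Lists of size at most $\lambda$ cover a leg drawn from a $d$-spread distribution with probability at most $\lambda/d+\lambda/d$. This proves the first claim.

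For the second, we may assume that legs exist. Conditions (S1) and (S2) are homogeneous linear inequalities in $w$. If no distribution satisfies them, the minimax theorem gives a nonnegative combination of them that every single leg strictly violates. That is, there are $y_{a,v},z_{e,a}\ge0$ such that each leg $P$, with first node $a$ and last edge $e$, satisfies

$$\sum_{v\in V(P)-\{a\}}y_{a,v}+z_{e,a}>\frac{y_a+z_e}{d},\qquad\text{where } y_a=\sum_{v\ne a}y_{a,v},\quad z_e=\sum_{a'}z_{e,a'}.$$

Set $K(a)=\{v:y_{a,v}>y_a/(\ell d)\}$ and $L(e)=\{a:z_{e,a}>z_e/d\}$. These lists have size at most $\ell d$. Since $P$ has at most $\ell$ nodes besides $a$, the inequality shows that $P$ is covered. ◀

For fixed $\ell$ there are polynomially many legs. So linear programming finds lists of size at most $\ell(2\lambda_\ell(H)+1)$ in polynomial time.

### 2.2 Active Terminals and Progress

Our algorithm maintains an edge set $F$ and a set $T\subseteq X$ of **active** terminals, such that every terminal is reachable in $F$ from $T\cup\{r\}$. Initially $F=\emptyset$ and $T=X$. An edge set $F'$ **captures** $t\in T$ if some other node of $T\cup\{r\}$ reaches $t$ in $F\cup F'$. The next lemma is a version of the progress argument in [3, 10].

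▶ **Lemma 6.** *If $F'$ captures $j$ active terminals, then after adding $F'$ to $F$ we can deactivate at least $j/2$ terminals.*

**Proof.** Let each captured terminal point to another node of $T\cup\{r\}$ that reaches it. The cycles formed by these pointers are disjoint and have length at least two. Deactivate every captured terminal except one on each cycle. From any deactivated terminal, the pointers lead to $r$ or to a terminal that remains active. ◀

For the rest of this section and the next, the Steiner graph has depth at most $\ell$ and is a subgraph of $H$. Put $\lambda=\lambda_\ell(H)$ and $q=\lambda+\ell+1$, and let $x\ge0$ satisfy the cut constraints.

▶ **Theorem 7.** *Given $F$ and $T$, there is a random edge set $F'$ of expected cost at most $(4q^{3\ell}+2)\,c(x)$ that captures each $t\in T$ with probability at least $1/(\ell+2)$.*

**Proof of Theorem 2(a).** Apply Theorem 7 and Lemma 6 repeatedly until $T=\emptyset$, at which point $F$ is feasible. After $i$ phases, $\mathbf E[|T|]\le k(1-\frac1{2\ell+4})^i$. The expected number of phases is therefore at most

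$$\sum_{i\ge0}\min\Big\{1,\ k\big(1-\tfrac1{2\ell+4}\big)^i\Big\}=O(\ell\log k).$$

Conditioned on the past, each phase has expected cost $O(q^{3\ell})\,c(x)$. ◀

## 3 The Rounding Algorithm

We now prove Theorem 7. First delete the Steiner nodes that $r$ cannot reach. This does not affect any flow from $r$.

**Step 1 – Forming groups**

Give each node of $X^+$ an **owner** in $T\cup\{r\}$ that reaches it in $F$, with the nodes of $T\cup\{r\}$ owning themselves. For a Steiner node $v$, choose $\pi(v)\in X^+$ minimizing $\mathrm{dist}(\pi(v),v)$, and give $v$ the owner of $\pi(v)$. Ownership plays the role of the special nodes in [10].

For $t\in T$, let $V_t$ be the set of nodes owned by $t$, and define

$$\Delta_t=\sum_{(u,v)\in E:\ v\in V_t}c_{(u,v)}x_{(u,v)},\qquad g_t=\{u\notin V_t:\mathrm{dist}(u,t)\le2\Delta_t\}.$$

The sets $V_t$ are disjoint, so $\sum_t\Delta_t\le c(x)$. Call $t$ **direct** if the group $g_t$ meets $X^+$. Let $G^*$ be obtained from $G$ by identifying $X^+$ into a single node $r^*$ and deleting the edges that end at $r^*$.

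▶ **Lemma 8.** *If $t$ is not direct, then $G^*$ has a unit flow from $r^*$ to $g_t$ within the capacities $2x$.*

**Proof.** Decompose a unit $r$–$t$ flow within $x$ into paths. Each path has a last node $u$ outside $V_t$, and all its edges after $u$ end in $V_t$. The average cost of this final portion is thus at most $\Delta_t$. By Markov's inequality, at least half the flow uses paths with $u\in g_t$, and $g_t\subseteq S$.

From each such path, keep the part that runs from the last node of $X^+$ before $u$ up to $u$. Scaling by at most $2$ gives the required flow. ◀

For each $t$ that is not direct, let $\mathcal P_t$ be the resulting family of paths. Their weights are positive and sum to $1$. Removing $r^*$ from any of them leaves a path in $H$ with at most $\ell$ edges.

**Step 2 – Choosing hubs**

Fix lists $K,L$ of size at most $\lambda$ that cover all legs of $H$. Call a node **wide** if it has at least $\lambda+\ell$ outgoing edges in $H$. At each wide node, **mark** exactly $\lambda+\ell$ outgoing edges. Define

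$$\Pi(v)=\begin{cases}K(v)\cup\bigcup\{L(e): e\text{ is a marked edge leaving }v\}&\text{if }v\text{ is wide},\\ K(v)\cup\{u:(v,u)\in E(H)\}&\text{otherwise.}\end{cases}$$

In both cases $|\Pi(v)|\le q^2-1$.

Let $P$ be a path in $H$ with at most $\ell$ edges. Say that $v$ **determines** $u$ on $P$ if there is a sequence $v=u_0,\dots,u_j=u$ of nodes of $P$, with $j\ge0$, such that $u_{i+1}\in\Pi(u_i)$ for all $i<j$. The sequence may move in either direction along $P$, and the relation is transitive. We can always take $j\le\ell$. Hence, over all paths $P$ together, a node $v$ determines at most $q^{2\ell}$ nodes.

A **hub** of $P$ is a node of $P$ that determines no later node of $P$. In particular, the last node is a hub.

▶ **Lemma 9.** *(a) If $z$ is a hub and $e$ is an edge of $P$ after $z$, then $z$ is the tail of $e$ or $z\in L(e)$.*

*(b) Every node $a$ of $P$ determines the first hub $z$ at or after $a$.*

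**Proof.** For (a), suppose $z$ is not the tail of $e$. Then the subpath that starts at $z$ and ends with $e$ is a leg. It avoids $K(z)\subseteq\Pi(z)$ because $z$ is a hub. So $z\in L(e)$.

We prove (b) by backward induction along $P$. The case $a=z$ is trivial. Otherwise, it suffices to show that $a$ determines a node that lies after $a$ and not after $z$, since that node determines $z$ by induction.

As $a$ is not a hub, it determines some later node $u$. We are done unless $u$ lies after $z$, so assume it does. Then the hub $z$ has a successor on $P$. This successor is not in $\Pi(z)$, so $z$ is wide.

Let $Q$ be the subpath from $a$ to $z$. It has at most $\ell-1$ nodes besides $z$. Hence some marked edge $e'$ leaving $z$ has its head outside both $Q$ and $K(a)$. Appending $e'$ to $Q$ gives a leg.

If $a\in L(e')$, then $z$ determines $a$ and therefore $u$, which is impossible for a hub. So the leg contains a node of $K(a)$. By the choice of $e'$, that node lies on $Q$, as required. ◀

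**Step 3 – Sampling hub sequences**

Consider a path in some $\mathcal P_t$. Let $z_1,\dots,z_j$ be the hubs of its part in $H$, in order, and put $z_0=r^*$. Its subpath from $z_{i-1}$ to $z_i$ is a **segment**. We give this segment, and each edge on it, the **label** $(z_1,\dots,z_i)$.

Ordered by the prefix relation, all labels together with the empty sequence form a rooted tree. For a sequence $\nu$ in this tree, let $f_t(\nu)$ be the weight of the paths in $\mathcal P_t$ whose hub sequence begins with $\nu$. Put $p_\nu=\max_tf_t(\nu)$, with $p_\nu=1$ at the root. These values do not increase from parent to child.

Select the root. Then select each child $\nu$ of a selected sequence $\mu$ independently with probability $p_\nu/p_\mu$. Overall, $\nu$ is selected with probability $p_\nu$. For every selected nonempty $\nu$, take a cheapest segment $Q_\nu$ with label $\nu$.

The union of these segments connects $r^*$ to the last hub of every selected sequence. Let $F^*$ be an arborescence in this union that is rooted at $r^*$ and spans all its nodes.

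**Step 4 – Forming $F'$**

Split $F^*$ into **branches**, one for each edge leaving $r^*$. Viewed in $G$, each branch is an out-tree rooted at a node of $X^+$. The set $F'$ consists of $F^*$ and the following paths.

- If $t$ is direct, add a shortest path to $t$ from a node of $g_t\cap X^+$.
- If $t$ is not direct and $F^*$ contains a node $u_t\in g_t$, add a shortest $u_t$–$t$ path. If the root of the branch containing $u_t$ is owned by $t$, also add a shortest $\pi(u_t)$–$u_t$ path. Call this last path a **repair**.

In both cases $t$ becomes reachable from a node of $X^+$ whose owner is not $t$. For a repair, this holds because $\pi(u_t)$ has the same owner as $u_t\notin V_t$. So $t$ is captured.

### 3.1 Analysis of the Cost

▶ **Lemma 10.** *Each edge of $G^*$ receives at most $q^{3\ell}$ distinct labels.*

**Proof.** Suppose $e$ has the label $(z_1,\dots,z_i)$. By Lemma 9(b), the head of $e$ determines $z_i$, which leaves at most $q^{2\ell}$ choices for $z_i$.

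If $e$ leaves $r^*$, then $i=1$. Otherwise, Lemma 9(a) shows that $(z_1,\dots,z_{i-1})$ is a sequence of at most $\ell$ nodes, each of which is in $L(e)$ or is the tail of $e$. There are at most $(\lambda+2)^\ell\le q^\ell$ such sequences. ◀

Fix a label $\nu$, and choose $t$ with $f_t(\nu)=p_\nu$. The paths of $\mathcal P_t$ counted by $f_t(\nu)$ each contain a segment with label $\nu$, and that segment costs at least $c(Q_\nu)$. These paths respect the capacities $2x$, so

$$p_\nu\,c(Q_\nu)\le\sum_{e\text{ has label }\nu}2c_ex_e.$$

Summing over $\nu$ and applying Lemma 10 gives $\mathbf E[c(F^*)]\le2q^{3\ell}c(x)$.

By the choice of $\pi(u_t)$, a repair costs no more than the branch containing $u_t$. The root of a branch has only one owner, so each branch is charged for at most one repair. The remaining paths in Step 4 cost at most $\sum_t2\Delta_t\le2c(x)$. Therefore

$$\mathbf E[c(F')]\le2\,\mathbf E[c(F^*)]+2c(x)\le(4q^{3\ell}+2)\,c(x).$$

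### 3.2 Success Probability

Direct terminals are always captured. For the others we use the second-moment analysis of tree rounding [11, 19].

Fix $t$, and let $y_\nu$ be the weight of the paths in $\mathcal P_t$ whose entire hub sequence is $\nu$. Let $Y$ be the sum of $y_\nu/p_\nu$ over the selected $\nu$, so that $\mathbf E[Y]=1$. If $Y>0$, then $F^*$ meets $g_t$, because the last node of every path is a hub.

Two sequences $\nu,\nu'$ with longest common prefix $\nu\wedge\nu'$ are both selected with probability $p_\nu p_{\nu'}/p_{\nu\wedge\nu'}$. A sequence has at most $\ell+2$ prefixes, so

$$\mathbf E[Y^2]=\sum_{\nu,\nu'}\frac{y_\nu y_{\nu'}}{p_{\nu\wedge\nu'}}\le\sum_\nu y_\nu\sum_{\mu\text{ a prefix of }\nu}\frac{f_t(\mu)}{p_\mu}\le\ell+2.$$

Hence $\mathbf{Pr}[Y>0]\ge\mathbf E[Y]^2/\mathbf E[Y^2]\ge1/(\ell+2)$. This proves Theorem 7.

## 4 Transferring the Gap Examples

### 4.1 Templates

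We follow the description in [16, Section 3]. A **template** is a bipartite graph with sides $\mathcal A$ and $\mathcal B$ whose edges are partitioned into matchings $M_t$, $t\in X$, of a common size $s$. We also require that every node of $\mathcal B$ has degree at most $s$.

The **DST** instance of a template has root $r$ and terminals $X$. Its Steiner nodes are those of $\mathcal A\cup\mathcal B$, together with a copy $\beta'$ of each $\beta\in\mathcal B$. Its edges are:

- $(r,\alpha)$ of cost $\kappa=|\mathcal B|/|\mathcal A|$, for each $\alpha\in\mathcal A$;
- $(\alpha,\beta)$ of cost $0$, for each template edge $\alpha\beta$;
- $(\beta,\beta')$ of cost $1$, for each $\beta\in\mathcal B$;
- $(\beta',t)$ of cost $0$, whenever $M_t$ covers $\beta$.

The template has **strength** $\gamma$ if every feasible solution costs at least $\gamma|\mathcal B|/s$.

▶ **Theorem 11** ([21]; [16, Lemma 3.1 and Section 4]). *(i) For every $m\ge2$ there is a template with $m^2$ terminals and strength $m-1$.*

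*(ii) For every sufficiently large $N$ there is a template with $|\mathcal A|+|\mathcal B|+|X|\le N$ and strength $N^{1/25}$.*

Both constructions satisfy our degree requirement. In (i), the nodes of $\mathcal B$ have degree $m+1$ and $s=\binom{m^2-1}{m}$. In (ii), the graph is biregular with $|X|=|\mathcal A|\le|\mathcal B|$. Thus $s$ equals the degree in $\mathcal A$, which is at least the degree in $\mathcal B$.

### 4.2 The Random Instance

▶ **Lemma 12.** *Take a template of strength $\gamma$ with terminals $X$, and put $R=|\mathcal A|+\ell|\mathcal B|$. If $H$ has a $d$-spread distribution with $d\ge8R^{\ell+4}$, then $\Gamma_\ell(H,|X|)\ge\gamma/16$.*

**Proof.** Give each node of $H$ an independent, uniformly random **role**. There are $R$ roles: the elements $\alpha\in\mathcal A$, and the pairs $(\beta,i)$ with $\beta\in\mathcal B$ and $0\le i<\ell$. Keep only the following edges of $H$:

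- edges from role $\alpha$ to role $(\beta,i)$, where $\alpha\beta$ is a template edge and $i\ge1$, at cost $0$;
- edges from role $(\beta,i)$ to role $(\beta,i-1)$, at cost $1$ if $i=1$ and cost $0$ otherwise.

Add an edge of cost $\kappa$ from $r$ to every node whose role is in $\mathcal A$. Add an edge of cost $0$ from every node of role $(\beta,0)$ to every $t$ such that $M_t$ covers $\beta$. The Steiner graph is a subgraph of $H$ of depth at most $\ell$.

**Integral solutions.** Map nodes of role $\alpha$ to $\alpha$, nodes of role $(\beta,i)$ with $i\ge1$ to $\beta$, and nodes of role $(\beta,0)$ to $\beta'$. Each edge either collapses or maps to an edge of the template instance with the same cost. Feasible solutions map to feasible solutions, so they cost at least $\gamma|\mathcal B|/s$.

**Types of legs.** Let $w$ be the $d$-spread distribution. For a template edge $\alpha\beta$, a leg $P=(v_0,\dots,v_j)$ has **type** $\alpha\beta$ if $v_0$ has role $\alpha$ and $v_i$ has role $(\beta,j-i)$ for $1\le i\le j$. This happens with probability $R^{-(j+1)}$, and then all edges of $P$ are kept.

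Let $W_{\alpha\beta}(P)=w(P)R^{j+1}$ if $P$ has type $\alpha\beta$, and $W_{\alpha\beta}(P)=0$ otherwise. Then

$$\mathbf E[W_{\alpha\beta}(P)]=w(P),\qquad 0\le W_{\alpha\beta}(P)\le R^{\ell+1}w(P).\tag{1}$$

Let $Y_{\alpha\beta}$ be the sum of $W_{\alpha\beta}(P)$ over all legs. Let $Y_{\alpha\beta}(a)$ and $Y_{\alpha\beta}(e)$ be the sums over the legs with first node $a$ and with last edge $e$, respectively. The three sums have means $1$, $w(a)$ and $w(e)$.

**Every type has large weight.** By (S1) and (S2), the legs through any one node have total weight at most $2/d$. Disjoint legs contribute independently to $Y_{\alpha\beta}$. So (1) gives

$$\mathbf{Var}[Y_{\alpha\beta}]\le2(\ell+1)R^{\ell+1}/d.$$

There are at most $R^2/4$ types, and $\ell+1\le R$. By Chebyshev's inequality and a union bound, with probability at least $3/4$ we have

$$Y_{\alpha\beta}\ge1/2\quad\text{for every type }\alpha\beta.\tag{2}$$

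**Different types load an edge almost equally.** We claim that for all $a,\alpha,e,\beta$,

$$\mathbf E\big[\max_{\beta'} Y_{\alpha\beta'}(a)\big]\le2w(a),\qquad\mathbf E\big[\max_{\alpha'} Y_{\alpha'\beta}(e)\big]\le2w(e).\tag{3}$$

Here, and in the proof of (3), $\beta'$ and $\alpha'$ range over the template neighbours of $\alpha$ and $\beta$.

For the first bound, fix a neighbour $\beta_0$ of $\alpha$. For legs $P$ starting at $a$, put $Z_P=W_{\alpha\beta'}(P)-W_{\alpha\beta_0}(P)$. Suppose $P$ and $P'$ share only $a$. Given the roles on $P'$, the variable $Z_P$ has mean zero, so $\mathbf E[Z_PZ_{P'}]=0$.

For a fixed $P$, the remaining legs $P'$ from $a$ have weight at most $\ell w(a)/d$ by (S1). For each of them, (1) gives $|\mathbf E[Z_PZ_{P'}]|\le2R^{\ell+1}w(P)w(P')$. Hence

$$\mathbf E\big[(Y_{\alpha\beta'}(a)-Y_{\alpha\beta_0}(a))^2\big]\le2\ell R^{\ell+1}w(a)^2/d\le w(a)^2/R.$$

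The maximum in (3) is at most $Y_{\alpha\beta_0}(a)$ plus the Euclidean norm of these differences, of which there are at most $R$. By Jensen's inequality, its expectation is at most $w(a)+w(a)$.

For the second bound, fix a neighbour $\alpha_0$ of $\beta$. For legs $P$ ending with $e$, put $Z_P=W_{\alpha'\beta}(P)-W_{\alpha_0\beta}(P)$. These legs may share many nodes. However, suppose the first node of $P'$ is not on $P$, and condition on the roles of all other nodes. Then $Z_P$ is fixed and $Z_{P'}$ has mean zero, so again $\mathbf E[Z_PZ_{P'}]=0$.

A leg ending with $e$ cannot start at an endpoint of $e$. By (S2), the legs $P'$ ending with $e$ and starting on $P$ therefore have weight at most $\ell w(e)/d$. The same calculation as before completes the proof of (3).

**The fractional solution.** Define

$$\Psi=\kappa\sum_a\sum_{\alpha}\max_\beta Y_{\alpha\beta}(a)+\sum_e\sum_\beta\max_\alpha Y_{\alpha\beta}(e).$$

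By (3), $\mathbf E[\Psi]\le2\kappa|\mathcal A|+2|\mathcal B|=4|\mathcal B|$. Markov's inequality shows that some choice of roles satisfies both (2) and $\Psi\le8|\mathcal B|$. Fix such a choice.

For each terminal $t$, each $\alpha\beta\in M_t$, and each leg $P$ of type $\alpha\beta$, send $W_{\alpha\beta}(P)/(sY_{\alpha\beta})$ units of flow from $r$ through $P$ to $t$. Each type carries $1/s$ units, so $t$ receives one unit. On every edge, let $x$ be the maximum over $t$ of these flows. Then $x$ satisfies the cut constraints.

It also satisfies the indegree constraints. A terminal has indegree $1$. A node whose role is in $\mathcal A$ has indegree at most $1/s$. A node of role $(\beta,i)$ has indegree at most $\deg(\beta)/s\le1$.

Since $M_t$ is a matching, the flow to $t$ on any one edge comes from at most one type. An edge of cost $\kappa$ enters the first node of every leg whose flow uses it. An edge of $H$ of cost $1$ is the last edge of every such leg. Thus (2) gives $c(x)\le2\Psi/s\le16|\mathcal B|/s$, and the gap is at least $\gamma/16$. ◀

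### 4.3 Completing the Dichotomy

By Lemma 5, a digraph with list number $\lambda\ge1$ has a $\frac{\lambda}{2\ell}$-spread distribution.

**Proof of Theorem 1.** The bounded case follows from Theorem 2(a). In the unbounded case, take the template of Theorem 11(i) with $m=\lfloor\sqrt k\rfloor$. Lemma 12 applies to any $H\in\mathcal C$ whose list number is large enough. ◀

**Proof of Theorem 2(b).** Put $N=\lfloor(\lambda/(16\ell))^{1/(\ell+4)}/\ell\rfloor$. Suppose $N$ is large enough for Theorem 11(ii). That template has $R\le\ell N$, so $8R^{\ell+4}\le\lambda/(2\ell)$. Lemma 12 then gives a gap of at least $N^{1/25}/16$, using at most $N\le\lambda$ terminals. If $N$ is not large enough, then $\lambda$ is bounded in terms of $\ell$, and the trivial bound of $1$ suffices. ◀

## 5 Undirected Classes

Say that a graph $J$ **occurs at depth $j$** in a class $\mathcal G$ if some member of $\mathcal G$ contains a subdivision of $J$ with at most $j$ new nodes per edge. We use the following standard characterizations [17].

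- $\mathcal G$ has **bounded expansion** if, for each $j$, the graphs occurring at depth $j$ have bounded average degree.
- $\mathcal G$ is **nowhere dense** if, for each $j$, only finitely many cliques occur at depth $j$.

Given a linear order on the nodes of a graph, let $\mathrm{WR}_\ell(v)$ be the set of nodes $u$ such that $u$ is the smallest node on some undirected $v$–$u$ path with at most $\ell$ edges. The **weak colouring number** $\mathrm{wcol}_\ell$ is the minimum, over all orders, of $\max_v|\mathrm{WR}_\ell(v)|$ [14].

If $\mathcal G$ has bounded expansion, then $\mathrm{wcol}_\ell$ is bounded on $\mathcal G$ for each $\ell$ [20]. If $\mathcal G$ is nowhere dense, then for all $\ell$ and $\epsilon>0$, every subgraph of a member of $\mathcal G$ with at most $n$ nodes has $\mathrm{wcol}_\ell=O(n^\epsilon)$ [17].

**Proof of Corollary 4.** For the upper bounds, order the Steiner graph optimally. Set $K(a)=\mathrm{WR}_\ell(a)-\{a\}$, and let $L(e)$ be $\mathrm{WR}_\ell$ of the head of $e$. Consider the smallest node of a leg with first node $a$ and last edge $e$. If it is $a$, then $a\in L(e)$. Otherwise it lies in $K(a)$. Thus $\lambda_\ell\le\mathrm{wcol}_\ell$, and Theorem 2(a) gives both upper bounds.

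For the lower bounds, suppose a graph $J$ of minimum degree $\delta\ge2$ occurs at depth $j$. Let $H$ be its subdivision with both orientations of every edge, and put $\ell=2j+2$. Choose a uniformly random ordered edge $(a,b)$ of $J$, and then a uniformly random neighbour $b'\ne a$ of $b$. The subdivided path from $a$ through $b$ to $b'$ is a leg.

Condition on $a$. Any other node of $J$ equals $b$ or $b'$ with probability at most $2/(\delta-1)$. A subdividing node lies on the leg only if $b$ is an end of its edge, which has probability at most $2/\delta$.

Now condition on the last edge of the leg. It identifies $(b,b')$, and $a$ is then uniform among at least $\delta-1$ nodes. So the distribution is $\frac{\delta-1}2$-spread, and $\lambda_\ell(H)\ge(\delta-1)/4$ by Lemma 5.

If $\mathcal G$ does not have bounded expansion, then for some $j$ we can make $\delta$ arbitrarily large. Theorem 1 gives the bound $\Omega(\sqrt k)$.

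If $\mathcal G$ is not nowhere dense, then for some $j$ we can take $J$ to be a clique on any number $m$ of nodes. Then $H$ has $O(m^2)$ nodes and list number $\Omega(m)$. Theorem 2(b) gives an instance with $O(m^2)$ nodes, including terminals, and gap $m^{\Omega(1)}$. ◀

## A Proof of Proposition 3

We compose an unbalanced version of the example in [21] with itself. Terminals are charged to the first stage at which something goes wrong, as in the hardness proofs of [2, 12].

**Proof.** Put $u=m^{h+1}$ and $s=\binom{u-1}{m-1}\ge m$. A *gadget* has a top node, a node for each $(m-1)$-subset $\alpha$ of $[u]$, and two nodes $\beta,\beta'$ for each $m$-subset $\beta$ of $[u]$. It has an *entry edge* from the top to each $\alpha$, an edge $(\alpha,\beta)$ whenever $\alpha\subset\beta$, and an *exit edge* $(\beta,\beta')$ for each $\beta$.

Stage 1 is a single gadget with top $r$. For $i<h$, every node $\beta'$ of stage $i$ is the top of its own gadget of stage $i+1$. Each node $\beta'$ of stage $h$ thus has an address $(\beta_1,\dots,\beta_h)$. The terminals are the tuples $t\in[u]^h$, and this node has an edge to $t$ if $t_i\in\beta_i$ for all $i$.

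Entry edges of stage $i$ cost $(m/u)^{i-1}$, and exit edges of stage $h$ cost $(m/u)^h$. All other edges are free.

The Steiner graph has depth $3h-1$. At most $m+2$ Steiner nodes per stage can reach any given Steiner node. Taking $K(a)=\emptyset$, and letting $L(e)$ consist of the Steiner nodes that reach the tail of $e$, shows that the list number is at most $h(m+2)$.

Set $x_e=s^{-i}$ on the edges of stage $i$, and $x_e=s^{-h}$ on the edges into terminals. To route a unit flow to $t$, choose at stage $i$ a uniformly random $\alpha$ avoiding $t_i$, and continue to $\beta=\alpha\cup\{t_i\}$. This flow respects $x$. Each terminal has indegree $1$, and every other node has indegree at most $m/s\le1$.

A gadget has $\binom u{m-1}\le2s$ entry edges and $\binom um=su/m$ exit edges. So the entry edges of each stage contribute at most $2$ to $c(x)$, and the exit edges of stage $h$ contribute $1$. Hence $c(x)\le2h+1$.

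Now let $F$ be a feasible arborescence. The path to a terminal $t$ passes through sets $\alpha_i\subset\beta_i$ with $t_i\in\beta_i$, for $1\le i\le h$. We charge $t$ to one edge of this path.

- If $t_i\notin\alpha_i$ for all $i$, charge $t$ to the exit edge $e$ of stage $h$. The path to $e$ in $F$ identifies $t$, since $\{t_i\}=\beta_i-\alpha_i$. So at most a $u^{-h}=m^{-h}c_e$ fraction of the terminals is charged to $e$.
- Otherwise, charge $t$ to the entry edge $e$ of the first stage $i$ with $t_i\in\alpha_i$. The path to $e$ in $F$ identifies $t_1,\dots,t_{i-1}$, and $t_i$ has fewer than $m$ possible values. The fraction charged to $e$ is at most $u^{-(i-1)}\cdot m/u\le m^{-h}c_e$.

Every terminal is charged, so $c(F)\ge m^h$. ◀
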